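# Safeguarded inexact Anderson acceleration: the optimal dimension-free convergence factor for mappings that contract after damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $x=g(x)$ when each value $g(x_k)$ is known only up to an error of norm at most $\tau\|g(x_k)-x_k\|$. For this error model, F. Xue [Electron. Trans. Numer. Anal., 55 (2022), pp. 285–309] bounded one step of Anderson acceleration for small $\tau$ and well-conditioned least-squares problems. We prove a multi-step result for a safeguarded version of that algorithm. Suppose that $(1-\beta)I+\beta g$ is a $\kappa$-contraction of a Hilbert space and that $\beta,\kappa,\tau$ are known; $g$ itself may be non-contractive. For every $\tau\in(0,1)$ and every starting point, the smallest residual after $k$ steps is then $O(\rho^k)$, where $\rho=\rho(\kappa,\tau)<1$ is given by elliptic integrals. No smoothness or conditioning assumption is needed. No deterministic method admits a dimension-independent bound with a smaller factor. As $\kappa\to1$, the gap $1-\rho$ has exact order $(1-\kappa)^{\pi/(2\arccos\tau)}$. For differentiable mappings outside this class, we give a local result under a pseudospectral condition.

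**Key words.** fixed point iteration, inexact Anderson acceleration, non-contractive mapping, global convergence, conformal mapping, lower bound

**AMS subject classifications.** 65H10, 65J15, 47H09, 30C20

## 1. Introduction

Anderson acceleration [1, 20] builds each new approximation to a fixed point of $g$ from several earlier values of $g$, with coefficients chosen by least squares. Toth and Kelley [19] proved local convergence for smooth contractions when the coefficients stay bounded. Pollock and Rebholz [16] gave one-step bounds that also cover non-contractive mappings, and Lerman and Zhang [11] characterized when a finite window improves on the contraction constant of an affine mapping. Global convergence requires a modification of the method, as in [2, 3, 23]: Quartz, Liu, and De Sterck [17] showed that every depth $m\ge2$ can diverge for smooth contractions with arbitrarily small Lipschitz constant.

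When evaluating $g$ involves an inner iteration, it is natural to ask how inaccurate the evaluations may be. Toth et al. [18] treated contractions locally, with bounded coefficients. Lupo Pasini and Laiu [12] treated linear problems, with tolerances involving the smallest singular value of the least-squares matrix. Xue [21] allowed non-contractive mappings and errors of at most $\tau$ times the residual norm. Theorem 4.1 of [21] shows that the one-step bound tends to that of the exact method as $\tau\to0$. It assumes a Lipschitz derivative, a lower bound on the ratios of successive residuals, and bounds on two quantities that measure conditioning. It gives no explicit admissible range for $\tau$, and convergence over many steps is left open there.

In this paper, we determine how much a fixed tolerance $\tau$ costs when the damped mapping $(1-\beta)I+\beta g$ is a $\kappa$-contraction. Our algorithm takes the least-squares step of [21] as long as the best residual stays below a geometric sequence. Otherwise it mixes earlier evaluations with fixed coefficients, which depend on $\kappa$ and $\tau$. We prove that its best residual converges globally for **every** $\tau<1$, with an explicit factor $\rho(\kappa,\tau)$ and without the three assumptions above. A matching lower bound shows that this factor is optimal among deterministic methods with dimension-independent guarantees. The safeguard is essential: if $\kappa^2+\tau^2\ge1$, the original algorithm can fail at every depth on an affine contraction of the plane.

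Several ingredients are classical. For linear systems with spectrum in a given set, semi-iterative methods built from its exterior conformal map were developed in [4, 14], and conformal maps play a related role in robust control [7]. Our use of inequalities between pairs of iterates follows the multiplier method of Zames and Falb [22], which was applied to gradient methods with relative errors in [6, 10]. The lower bound uses the resisting oracle technique [13], and testing residuals against a prescribed sequence is a safeguard of the type used in [23]. For exact evaluations, the optimal factor is known to be $\kappa$; see [15]. The new step is the positivity property (3.4). It shows that nonlinearity and adversarial errors together cost no more than the worst linear problem. We are not aware of an earlier determination of the optimal factor for $\kappa,\tau>0$.

Section 2 gives the setting, and Section 3 analyzes the fixed coefficients. Section 4 contains the algorithm, the main theorem, the formula for $\rho$, and a local extension. Section 5 gives two analytic examples, and Section 6 concludes.

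## 2. Problem settings and preliminaries

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^n$. Write $w(x)=g(x)-x$ and $w_j=w(x_j)$.

**Assumption 1.** *The mapping $g:\mathcal H\to\mathcal H$ and the numbers $\beta>0$, $\kappa\in(0,1)$ are such that $T=(1-\beta)I+\beta g$ satisfies $\|T(x)-T(y)\|\le\kappa\|x-y\|$ for all $x,y\in\mathcal H$.*

Then $g$ has a unique fixed point $x^*$, and $\|x-x^*\|\le\beta\|w(x)\|/(1-\kappa)$. The assumption covers contractions, with $\beta=1$. It also covers every $g$ for which $I-g$ is $\mu$-strongly monotone and $L$-Lipschitz with $0<\mu<L$: take $\beta=\mu/L^2$ and $\kappa^2=1-\mu^2/L^2$. Such a $g$ can have an arbitrarily large Lipschitz constant.

**Assumption 2.** *For a fixed $\tau\in(0,1)$, the computed residuals satisfy $\|\widehat w_j-w_j\|\le\tau\|w_j\|$.*

The errors are otherwise arbitrary and may depend on the whole history. Note that
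$$(1-\tau)\|w_j\|\le\|\widehat w_j\|\le(1+\tau)\|w_j\|. \tag{2.1}$$

Inexact Anderson acceleration of depth $m$ [21, Algorithm 2] sets $x_1=x_0+\widehat w_0$. For $k\ge1$ and $\ell=\max\{0,k-m\}$, it sets
$$x_{k+1}=\sum_{j=\ell}^k\alpha_j(x_j+\beta\widehat w_j),\qquad \alpha\in\operatorname*{argmin}_{\sum_j\alpha_j=1}\Big\|\sum_{j=\ell}^k\alpha_j\widehat w_j\Big\|. \tag{2.2}$$
We call these *least-squares steps*, including the one at $k=0$.

### 2.1. Preliminaries

Throughout, $a=\sqrt{1-\kappa^2}$ and $b=\sqrt{1-\tau^2}$.

**(a) An equivalent error bound.** Expanding both sides gives
$$b^2\big(\tau^2\|u\|^2-\|u-v\|^2\big)=\tau^2\|v\|^2-\|b^2u-v\|^2 .$$
Put $u_j=\beta\widehat w_j/b^2$ and $c_j=x_j+u_j$. Taking $u=u_j$ and $v=\beta w_j$, we see that Assumption 2 is equivalent to
$$\|c_j-T(x_j)\|=\|u_j-\beta w_j\|\le\tau\|u_j\|. \tag{2.3}$$

**(b) An oval and its exterior map.** Define
$$\Omega=\{\lambda\in\mathbb C:\ |1-\lambda|\le\kappa+\tau|\lambda|\}.$$
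Its boundary is a Cartesian oval, a curve known to arise from products of two circles [5]. The function $|1-\lambda|-\tau|\lambda|$ increases at rate at least $1-\tau$ along each ray from $1$. Hence $\partial\Omega$ is a smooth Jordan curve, symmetric about the real axis. We have
$$\Omega\cap\mathbb R=[\lambda_-,\lambda_+],\qquad \lambda_-=\frac{1-\kappa}{1+\tau},\qquad \lambda_+=\frac{1+\kappa}{1-\tau}.$$
Thus $0\notin\Omega$, while $1$, $1/b^2$, and $a^2/b^2=\lambda_-\lambda_+$ lie in $(\lambda_-,\lambda_+)$ and are interior points of $\Omega$.

By the Riemann mapping theorem, there are a unique $\rho=\rho(\kappa,\tau)\in(0,1)$ and a unique conformal bijection
$$\psi:\{|z|>\rho\}\to\mathbb C\setminus\Omega,\qquad \psi(\infty)=\infty,\qquad\psi(1)=0 .$$
It extends continuously to $|z|=\rho$. Uniqueness gives $\psi(\bar z)=\overline{\psi(z)}$. Consequently, $\psi$ maps $(\rho,\infty)$ decreasingly onto $(-\infty,\lambda_-)$, and it maps points of the upper half-plane to the lower half-plane.

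Let
$$\Gamma(z)=\frac1{1-\psi(z)}=\sum_{i\ge1}\gamma_iz^{-i}\qquad(|z|>\rho). \tag{2.4}$$
The $\gamma_i$ are real and absolutely summable, and $\sum_i\gamma_i=\Gamma(1)=1$. On $|z|=\rho$ we have $|1-\psi|=\kappa+\tau|\psi|$ and $\psi\ne0$. Therefore
$$\|\Gamma\|_\infty:=\max_{|z|=\rho}|\Gamma(z)|<1/\kappa. \tag{2.5}$$

**(c) Weighted sequences.** For $y=(y_j)_{j\in\mathbb Z}$ in $\mathcal H$, put
$$\|y\|_\rho^2=\sum_j\rho^{-2j}\|y_j\|^2,\qquad \widetilde y(z)=\sum_jy_jz^{-j}.$$
The transform takes values in the complexification of $\mathcal H$. Let $\oint$ denote the mean over $|z|=\rho$. If $\|y\|_\rho<\infty$, Parseval's identity gives $\|y\|_\rho^2=\oint\|\widetilde y\|^2$ and
$$\oint|1-z^i|^2\|\widetilde y\|^2=\sum_j\rho^{-2j}\|y_j-y_{j+i}\|^2. \tag{2.6}$$
The convolution $\big(\sum_{i\ge1}\gamma_iy_{j-i}\big)_j$ has transform $\Gamma\widetilde y$, so its norm is at most $\|\Gamma\|_\infty\|y\|_\rho$. A sequence that is constant for $j<0$ and zero for large $j$ has finite norm.

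## 3. An analysis of mixing with fixed coefficients

Under Assumptions 1 and 2, consider the iteration
$$x_k=\Big(1-\sum_{i=1}^k\gamma_i\Big)x_0+\sum_{j=0}^{k-1}\gamma_{k-j}\Big(x_j+\frac{\beta\,\widehat w_j}{1-\tau^2}\Big),\qquad k\ge1. \tag{3.1}$$
Like (2.2), it forms an affine combination of stored vectors and uses one evaluation per step.

### 3.1. A positivity property

We first show that, on $|z|=\rho$, the function $|\psi|$ is a nonnegative combination of the weights in (2.6).

Let $\lambda\in\partial\Omega$ and $R=|\lambda|$. Squaring $|1-\lambda|=\kappa+\tau R$ gives
$$\lambda+\bar\lambda=a^2+b^2R^2-2\kappa\tau R. \tag{3.2}$$
Multiplying by $\lambda$, we obtain
$$(b^2\lambda-1)R^2-2\kappa\tau\lambda R+\lambda(a^2-\lambda)=0. \tag{3.3}$$
The discriminant of this quadratic in $R$ is $4P(\lambda)$, where
$$P(\lambda)=\lambda(\lambda-1)(b^2\lambda-a^2).$$

Fix the branch
$$\sqrt{P(\lambda)}=b\sqrt\lambda\,\sqrt{(\lambda-1)(\lambda-a^2/b^2)}$$
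as follows. The first root is the principal one. The second is analytic off the segment joining $1$ and $a^2/b^2$, and is asymptotic to $\lambda$ at infinity. By Section 2.1(b), the function
$$R(\lambda)=\frac{\kappa\tau\lambda+\sqrt{P(\lambda)}}{b^2\lambda-1}$$
is analytic outside $\Omega\cup(-\infty,0]$ and in a neighborhood of $\partial\Omega$.

We claim that $R(\lambda)=|\lambda|$ on $\partial\Omega$. By (3.3), $(b^2\lambda-1)|\lambda|-\kappa\tau\lambda=\pm\sqrt{P(\lambda)}$ there. The sign is constant, because $\partial\Omega$ is connected and $P$ does not vanish on it. At $\lambda_+$, the left-hand side equals $(\kappa+\tau)\lambda_+>0$ and $\sqrt P>0$, which proves the claim.

Moreover, $R(\lambda)\to0$ as $\lambda\to0$, and $R(\lambda)=O(|\lambda|^{1/2})$ at infinity. On the lower side of the negative axis,
$$\operatorname{Im}R(-s-\mathrm i0)=-\frac{\sqrt{s(s+1)(b^2s+a^2)}}{b^2s+1}<0\qquad(s>0).$$

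Now put $f(z)=R(\psi(z))$. This function is analytic on $\{|z|>\rho\}\setminus[1,\infty)$ and equals $|\psi|$ on $|z|=\rho$. It satisfies $f(\bar z)=\overline{f(z)}$, it tends to $0$ at $z=1$, and it is $O(|z|^{1/2})$ at infinity. Since $\psi$ exchanges the half-planes, $\operatorname{Im}f(t+\mathrm i0)<0$ for $t>1$.

Let $f(z)=\sum_{i\in\mathbb Z}f_iz^i$ be its Laurent expansion in $\rho<|z|<1$. For $i\ge1$, we deform the contour in Cauchy's formula onto the two sides of the slit $[1,\infty)$. The large circle contributes nothing in the limit, and we obtain
$$q_i:=-f_i=-\frac1\pi\int_1^\infty\operatorname{Im}f(t+\mathrm i0)\,t^{-i-1}\,dt>0 .$$
Because $f$ is real on $|z|=\rho$, we have $f_{-i}=\rho^{2i}f_i$. Hence
$$f(z)=f_0-\sum_{i\ge1}q_i\big(z^i+\rho^{2i}z^{-i}\big).$$
Let $z$ increase to $1$ along the real axis. Each term $z^i+\rho^{2i}z^{-i}$ is increasing for $z>\rho$, so monotone convergence gives $f_0=\sum_{i\ge1}q_i(1+\rho^{2i})$. In particular, $\sum_iq_i<\infty$. On $|z|=\rho$ we have $|1-z^i|^2=1+\rho^{2i}-z^i-\rho^{2i}z^{-i}$. We conclude that
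$$|\psi(z)|=\sum_{i\ge1}q_i\,|1-z^i|^2\qquad(|z|=\rho),\qquad q_i>0. \tag{3.4}$$

### 3.2. Linear convergence

Translate so that $x^*=0$, and fix $k\ge1$. We bound $w_k$ by embedding the computed iterates in an auxiliary two-sided sequence:

- For $j<0$, set $x_j=c_j=x_0$.
- For $0\le j<k$, keep the actual $x_j$ and $c_j=x_j+u_j$.
- For $j\ge k$, continue (3.1) with the values $c_j=T(x_j)$.

This does not change $x_k$. Since $\sum_i\gamma_i=1$,
$$x_j=\sum_{i\ge1}\gamma_ic_{j-i}\qquad\text{for all }j\in\mathbb Z. \tag{3.5}$$
Put $u_j=c_j-x_j$ and $t_j=T(x_j)$ for all $j$. In the auxiliary sequence, $u_k=\beta w_k$ is the true residual scaled by $\beta$.

We first check that these sequences have finite norm. Let a subscript such as $\le M$ denote truncation to those indices. By (3.5) and $\|T(x)\|\le\kappa\|x\|$, for $M\ge k$,
$$\|x_{\le M}\|_\rho\le\|\Gamma\|_\infty\|c_{\le M}\|_\rho\le\|\Gamma\|_\infty\big(\|c_{<k}\|_\rho+\kappa\|x_{\le M}\|_\rho\big).$$
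By (2.5), $\|x_{\le M}\|_\rho$ is bounded independently of $M$. Thus $x$, $c$, $u$, and $t$ all have finite norm.

Transforming (3.5) gives $\widetilde c=(1-\psi)\widetilde x$ and $\widetilde u=-\psi\widetilde x$. Let $d=\tau|\psi|/\kappa>0$. Since $\psi(z)\in\partial\Omega$, almost everywhere on $|z|=\rho$ we have
$$\|\widetilde c\|=\kappa(1+d)\|\widetilde x\|,\qquad \tau\|\widetilde u\|=\kappa d\|\widetilde x\| .$$
The triangle and Cauchy–Schwarz inequalities give
$$\|\widetilde c\|^2\le(1+1/d)\big(d\|\widetilde t\|^2+\|\widetilde c-\widetilde t\|^2\big).$$
Therefore
$$\kappa^2d\|\widetilde x\|^2+\tau^2\|\widetilde u\|^2=\frac d{1+d}\|\widetilde c\|^2\le d\|\widetilde t\|^2+\|\widetilde c-\widetilde t\|^2. \tag{3.6}$$

By (3.4), (2.6), and Assumption 1,
$$\oint d\|\widetilde t\|^2=\frac\tau\kappa\sum_{i\ge1}q_i\sum_j\rho^{-2j}\|T(x_j)-T(x_{j+i})\|^2\le\kappa^2\oint d\|\widetilde x\|^2 .$$
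This is where the signs of the $q_i$ matter. Integrating (3.6) and cancelling, we find
$$\tau^2\|u\|_\rho^2\le\|c-t\|_\rho^2.$$

We now examine the right-hand side. For $j<0$, $c_j-t_j=-\beta w_0$. For $0\le j<k$, the bound (2.3) applies. For $j\ge k$, $c_j=t_j$. Hence
$$\tau^2\sum_{j\ge0}\rho^{-2j}\|u_j\|^2\le\frac{\rho^2\beta^2\|w_0\|^2}{1-\rho^2}+\tau^2\sum_{j=0}^{k-1}\rho^{-2j}\|u_j\|^2 .$$
The terms with $j<k$ cancel. Keeping only the term $j=k$ on the left proves the following result.

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $x_0\in\mathcal H$, the iterates (3.1) satisfy*
$$\|w_k\|\le\frac{\rho^{k+1}}{\tau\sqrt{1-\rho^2}}\,\|w_0\|\qquad(k\ge1).$$

**Remark 3.2.** The bound holds for every iterate, has no higher-order term, and does not involve the dimension. We make no claim that its constant is sharp, in particular for small $\tau$. Assumption 2 remains valid when $\tau$ is increased, so any upper bound on the tolerance that is less than $1$ may be used.

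## 4. Safeguarded inexact Anderson acceleration

We now combine (2.2) and (3.1). A *cycle* is a run of (3.1) started from a stored iterate, whose computed residual is reused.

**Algorithm 1.** Safeguarded inexact Anderson acceleration.

*Input:* $x_0$, depth $m\ge1$, the constants $\beta,\kappa,\tau$, and parameters $\theta\in[\rho,1)$, $D\ge1$.

Compute $\widehat w_0$. For $k=0,1,\dots$:

1. Let $r_k=\min_{j\le k}\|\widehat w_j\|$. If $r_k$ is below the desired tolerance, return an iterate attaining it.
2. If $r_k\le D\theta^{k+1}r_0$, obtain $x_{k+1}$ by a least-squares step.
3. Otherwise, let $x_{k+1}$ be the next iterate of the current cycle. If $k=0$ or step $k-1$ was a least-squares step, first open a new cycle at an iterate attaining $r_k$.
4. Compute $\widehat w_{k+1}$.

### 4.1. The upper bound

Let Assumptions 1 and 2 hold, and put
$$C=\frac{1+\tau}{(1-\tau)\,\tau\sqrt{1-\rho^2}}>1. \tag{4.1}$$
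If step $k-1$ is a least-squares step, then $r_k\le r_{k-1}\le D\theta^kr_0$, whatever the new iterate is. In particular, a cycle opened at step $s$ starts with $r_s\le D\theta^sr_0$; this is also true for $s=0$. After $j$ steps of that cycle, Theorem 3.1 and (2.1) give
$$r_{s+j}\le C\rho^jr_s\le CD\rho^j\theta^sr_0. \tag{4.2}$$
Thus $r_k\le CD\theta^kr_0$ for all $k$. By (4.2), the test in line 2 succeeds, and the cycle ends, no later than the first $j$ with $C\rho^j\le\theta^{j+1}$.

### 4.2. The lower bound

By a *deterministic method* we mean any rule that chooses $x_{k+1}$ from the earlier iterates and computed residuals. The rule may depend on $\beta,\kappa,\tau$, and the dimension. Fix such a method, an integer $N\ge1$, and $n\ge4(N+1)^3$. We take $x_0=0$.

**A polynomial inequality.** Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. The function $z^{-k}p(\psi(z))$ is analytic in $|z|>\rho$, including at infinity, and equals $1$ at $z=1$. Let $\omega$ be the image under $\psi$ of the Poisson measure on $|z|=\rho$ for the point $1$. Poisson's formula and the Cauchy–Schwarz inequality give
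$$\int_{\partial\Omega}|p|^2\,d\omega\ge\rho^{2k}.$$
The moments $\int\lambda^i\bar\lambda^j\,d\omega$, $0\le i,j\le N$, form a Hermitian matrix. By Carathéodory's theorem, they are reproduced by $M\le(N+1)^2+1$ points $\lambda_l\in\partial\Omega$ with weights $\omega_l>0$ summing to one. Hence
$$\sum_{l=1}^M\omega_l|p(\lambda_l)|^2\ge\rho^{2k}\qquad\text{if }\deg p\le k\le N,\quad p(0)=1. \tag{4.3}$$

**A family of affine problems.** Put $\nu_l=\kappa(1-\lambda_l)/|1-\lambda_l|$. Then
$$|\nu_l|=\kappa,\qquad |\lambda_l+\nu_l-1|=\tau|\lambda_l|. \tag{4.4}$$
Split $\mathbb R^n$ orthogonally into copies $E_0,\dots,E_N$ of $\mathbb R^{2M}\cong\mathbb C^M$ and a remainder. On each copy, let $B=\operatorname{diag}(\lambda_l)$ and $S=\operatorname{diag}(\nu_l)$. On the remainder, let $B=I$ and $S=0$. Let $v=(\sqrt{\omega_l})_l\in E_0$.

For an orthogonal matrix $Q$, define
$$x^*=Q^TB^{-1}v,\qquad T(x)=x^*+Q^TSQ(x-x^*),\qquad u(x)=Q^T(v-BQx),$$
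and let $g=I+(T-I)/\beta$. Assumption 1 holds. With $y=Q(x^*-x)$, (4.4) gives
$$\|u(x)-\beta w(x)\|=\|(B+S-I)y\|\le\tau\|By\|=\tau\|u(x)\|.$$
By (2.3), the values $\widehat w=b^2u(x)/\beta$ satisfy Assumption 2.

**The choice of $Q$.** Let $\mathcal K_j=\operatorname{span}_{\mathbb R}\{v,Bv,\dots,B^{j-1}v\}\subset E_0$, with $\mathcal K_0=\{0\}$. We claim that $Q$ can be chosen so that the iterates of the method satisfy
$$Qx_j\in\mathcal K_j\oplus E_1\oplus\dots\oplus E_j\qquad(0\le j\le N). \tag{4.5}$$
This is clear for $j=0$. Suppose that it holds for $j<k$, and put $W=\mathcal K_k\oplus E_1\oplus\dots\oplus E_{k-1}$. For $j<k$, both $Qx_j$ and $Qu(x_j)=v-BQx_j$ lie in $W$.

Choose an orthogonal matrix $O$ that fixes $W$ pointwise and maps the component of $Qx_k$ orthogonal to $W$ into $E_k$. Replacing $Q$ by $OQ$ leaves $Qx_j$ and $u(x_j)$ unchanged for $j<k$. The method therefore produces the same $x_0,\dots,x_k$, and (4.5) now holds for $j\le k$. This proves the claim.

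By (4.5), the $E_0$-component of $Qu(x_k)$ is $p(B)v$ for some $p$ with $\deg p\le k$ and $p(0)=1$. Thus (4.3) gives $\|u(x_k)\|\ge\rho^k=\rho^k\|u(x_0)\|$.

Sections 4.1 and 4.2 together prove our main result.

**Theorem 4.1.** *Let $\beta>0$ and $\kappa,\tau\in(0,1)$. Let $\rho=\rho(\kappa,\tau)$ be as in Section 2.1(b), and let $C$ be as in (4.1).*

1. *Under Assumptions 1 and 2, for every $x_0$ and every depth $m$, Algorithm 1 satisfies*
$$\min_{j\le k}\|\widehat w_j\|\le CD\,\theta^k\|\widehat w_0\|\qquad(k\ge0).$$
*In particular, the choice $\theta=\rho$ gives the factor $\rho$.*

2. *If in addition $\theta>\rho$, every cycle has at most $\lceil\log(C/\theta)/\log(\theta/\rho)\rceil$ steps. The number of stored vectors is then bounded independently of $k$ and of the dimension.*

3. *For every deterministic method, every $N\ge1$, and every $n\ge4(N+1)^3$, there are an affine mapping on $\mathbb R^n$, a starting point, and evaluations satisfying Assumptions 1 and 2 such that*
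$$\|\widehat w_k\|\ge\rho^k\|\widehat w_0\|>0\qquad(0\le k\le N).$$

**Remark 4.2.** We comment on the relation to [21, Theorem 4.1].

- By (2.1), parts 1 and 3 hold for the true residuals, up to a factor $(1+\tau)/(1-\tau)$.
- Algorithm 1 produces the iterates of [21, Algorithm 2] until the test in line 2 first fails. If the original algorithm stays ahead of $D\theta^{k+1}r_0$, nothing is changed, and all of its least-squares gain is kept.
- Part 1 bounds the best residual. An individual least-squares step can still be poor.
- The range $\tau<1$ cannot be enlarged, since $\tau=1$ permits $\widehat w_j=0$ at every point.
- Part 3 concerns dimension-independent bounds. It does not exclude faster convergence when $k$ is large compared with $n$.

### 4.3. The value of the factor

Define
$$I_1=\int_0^{\lambda_-}\frac{dt}{\sqrt{t(1-t)(a^2-b^2t)}},\qquad I_2=\int_0^\infty\frac{dt}{\sqrt{t(1+t)(a^2+b^2t)}},$$
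and let $\mathsf K(s)=\int_0^{\pi/2}(1-s^2\sin^2\phi)^{-1/2}d\phi$.

We compute the conformal modulus of the ring $\mathcal R=\mathbb C\setminus(\Omega\cup(-\infty,0])$ in two ways. The modulus of an annulus is taken to be the logarithm of the ratio of its radii.

First, $\lambda\mapsto\rho/\psi^{-1}(\lambda)$ maps $\mathcal R$ onto the unit disk slit along $[0,\rho]$. This is the Grötzsch ring, whose modulus is $\frac\pi2\mathsf K(\sqrt{1-\rho^2})/\mathsf K(\rho)$; see [9, Chapter II].

Second, consider the differential $d\lambda/\sqrt{P(\lambda)}$. It is purely imaginary along both sides of $(-\infty,0]$. Deforming a contour onto this slit shows that its period around $\Omega$ is $\pm2\mathrm iI_2$. Differentiating (3.3) along $\partial\Omega$ and using (3.2), we get
$$2\sqrt{P(\lambda)}\,d|\lambda|+(\bar\lambda-\lambda)\,d\lambda=0 .$$
So the differential is purely imaginary along $\partial\Omega$ as well.

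It follows that $-\operatorname{Re}\int_0^\lambda d\zeta/\sqrt{P(\zeta)}$ is single-valued, bounded, and harmonic in $\mathcal R$. It vanishes on the slit. It is constant on $\partial\Omega$, where its value is $I_1$ because $\sqrt P<0$ on $(0,\lambda_-)$. Its conjugate has period of size $2I_2$, so the modulus of $\mathcal R$ is $\pi I_1/I_2$. Equating the two expressions gives (4.6) below.

Now let $\kappa\to1$ with $0<\tau\le\tau_0<1$, and put $\chi=a/b\to0$. The substitutions $t=\chi^2\sin^2\phi$ and $t=\cot^2\phi$ give, respectively,
$$I_1=\frac2b\int_0^{\phi_0}\frac{d\phi}{\sqrt{1-\chi^2\sin^2\phi}},\quad \sin^2\phi_0=\frac{1-\tau}{1+\kappa},\qquad\text{and}\qquad I_2=\frac2b\,\mathsf K\big(\sqrt{1-\chi^2}\big).$$
Hence $bI_1=\arccos\tau+O(\chi^2)$, uniformly in $\tau$. We use the standard expansions, as $s\to0$,
$$\mathsf K(s)=\frac\pi2+O(s^2),\qquad \mathsf K\big(\sqrt{1-s^2}\big)=\log\frac4s+O\Big(s^2\log\frac1s\Big).$$
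They show that $I_1/I_2\to0$, so that $\rho\to1$, and then that
$$\log\frac4{\sqrt{1-\rho^2}}=\frac{\pi}{2\arccos\tau}\,\log\frac4\chi+o(1).$$
Since $\chi^2\sim2(1-\kappa)/(1-\tau^2)$, we obtain the following.

**Theorem 4.3.** *For $\kappa,\tau\in(0,1)$, the factor $\rho(\kappa,\tau)$ is the unique solution in $(0,1)$ of*
$$\frac{\mathsf K(\sqrt{1-\rho^2})}{\mathsf K(\rho)}=\frac{2I_1}{I_2}. \tag{4.6}$$
*As $\kappa\to1$, uniformly for $0<\tau\le\tau_0<1$,*
$$1-\rho\ \sim\ 8\left(\frac{1-\kappa}{8(1-\tau^2)}\right)^{\pi/(2\arccos\tau)} .$$

**Remark 4.4.** With exact evaluations, the optimal number of steps per digit has order $1/(1-\kappa)$. A fixed tolerance raises this to the power $\pi/(2\arccos\tau)$; for example, the power is $3/2$ when $\tau=1/2$. For $\tau\le\tau_0$, the order $1/(1-\kappa)$ is retained if and only if $\tau\log\frac1{1-\kappa}$ stays bounded. Thus the tolerance needs to shrink only logarithmically as the problem becomes harder.

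### 4.4. Other non-contractive mappings

In this subsection we drop Assumption 1 and prove a local result by a standard small-gain argument. We make no optimality claim for it.

Let $g$ be defined near a fixed point $x^*\in\mathbb R^n$ and differentiable there, with $A=I-g'(x^*)$ nonsingular. Consider the relative pseudospectrum
$$\Sigma_\tau(A)=\{\lambda\in\mathbb C:\ \sigma_{\min}(\lambda A^{-1}-I)\le\tau\}.$$
Suppose that it lies in the interior of a closed Jordan domain $\Omega_1$ that is symmetric about the real axis and does not contain $0$. Define $\psi_1$ and $\rho_1<1$ from $\Omega_1$ as in Section 2.1(b). Expand $-1/\psi_1(z)=\sum_{i\ge1}h_iz^{-i}$ for $|z|>1$, and iterate
$$x_k=x_0+\sum_{j<k}h_{k-j}\widehat w_j. \tag{4.7}$$

By compactness, there is $\tau_2>\tau$ such that $\|A(\lambda I-A)^{-1}\|\le1/\tau_2$ outside the interior of $\Omega_1$. Fix $\tau_1\in(\tau,\tau_2)$ and put $e_j=x_j-x^*$. By differentiability and Assumption 2, there is a ball about $x^*$ in which
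$$\widehat w_j=-Ae_j+\delta_j,\qquad\|\delta_j\|\le\tau_1\|Ae_j\|.$$

Suppose that $x_0,\dots,x_{k-1}$ lie in this ball, and continue (4.7) with $\delta_j=0$ for $j\ge k$. Taking transforms over $j\ge0$ gives, for large $|z|$,
$$A\widetilde e=A(\psi_1I-A)^{-1}\frac{z\psi_1}{z-1}\,e_0-A(\psi_1I-A)^{-1}\widetilde\delta .$$
Both matrix coefficients are bounded and analytic in $|z|>\rho_1$, since $\psi_1(1)=0$. If $C_0$ bounds the first, Parseval's identity yields
$$\|Ae\|_{\rho_1}\le C_0\|e_0\|+\frac{\tau_1}{\tau_2}\|(Ae)_{<k}\|_{\rho_1}.$$
Thus $\|Ae_k\|\le C_0\rho_1^k\|e_0\|/(1-\tau_1/\tau_2)$. For small $e_0$, this keeps $x_k$ in the ball, and induction applies.

Suppose also that $g$ is defined on $\mathbb R^n$ and that $\|w(x)\|\ge\sigma\|x-x^*\|$ everywhere, for some $\sigma>0$. Every cycle of Algorithm 1 then opens within distance $r_0/((1-\tau)\sigma)$ of $x^*$. Near $x^*$, the norms $\|\widehat w_j\|$ and $\|e_j\|$ are comparable, so the argument of Section 4.1 applies to cycles of (4.7). We have proved the following.

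**Theorem 4.5.** *Let Assumption 2 hold, and let $g$, $A$, and $\Omega_1$ be as above. There is a constant $C_1$ such that, for $x_0$ sufficiently close to $x^*$, the iterates (4.7) satisfy*
$$\|x_k-x^*\|\le C_1\rho_1^k\|x_0-x^*\|.$$
*If also $\|w(x)\|\ge\sigma\|x-x^*\|$ on $\mathbb R^n$ with $\sigma>0$, then for such $x_0$, parts 1 and 2 of Theorem 4.1 hold for Algorithm 1 with cycles (4.7), with $\rho_1$ in place of $\rho$, and with a different constant $C$.*

**Remark 4.6.** A suitable $\Omega_1$ exists whenever
$$\tau<\min_{t\ge0}\sigma_{\min}(I+tA^{-1}).$$
Indeed, $\Sigma_\tau(A)$ is then a compact set disjoint from $(-\infty,0]$, and we may take $\Omega_1=\{\epsilon\le|\lambda|\le1/\epsilon,\ |\arg\lambda|\le\pi-\epsilon\}$ with small $\epsilon$. The threshold is positive if $g'(x^*)$ has no eigenvalue in $[1,\infty)$. It does not depend on any least-squares problem. Non-real eigenvalues of $g'(x^*)$ with real part greater than one are allowed, although no damping with $\beta>0$ makes such a mapping contractive.

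## 5. Examples

The two analytic examples below show why the safeguard, and some restriction on $g$, are needed.

**Example 1.** Let $\kappa^2+\tau^2\ge1$. The minimum of $\sqrt{1+t^2}-\tau t$ over $t\ge0$ is $b\le\kappa$, so $\partial\Omega$ contains a point $\lambda=\mathrm it$ with $t>0$. On $\mathbb R^2\cong\mathbb C$, take $T(x)=\nu x$ with $\nu=\kappa(1-\lambda)/|1-\lambda|$, and take
$$\widehat w(x)=-b^2\lambda x/\beta.$$
By (4.4) and (2.3), Assumptions 1 and 2 hold. We show that the unsafeguarded iteration (2.2) satisfies $\|x_k\|\ge\|x_0\|$ for every depth and every $x_0\ne0$.

Suppose that the current window lies on a line $y+\mathrm i\mathbb Ry$ with $\|y\|\ge\|x_0\|$, as it does initially. Every point of this line has norm at least $\|y\|$. There are two cases.

- If the window contains two distinct points, every minimizer in (2.2) gives $\sum_j\alpha_jx_j=y$. The new iterate $y+\beta\widehat w(y)$ lies on the same line.
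- If all points of the window equal some $y'$, the new window lies on $y'+\mathrm i\mathbb Ry'$, and $\|y'\|\ge\|y\|$.

The claim follows by induction. The simple iteration $x_{k+1}=x_k+\beta'\widehat w_k$ also fails, for every real $\beta'$. By Theorem 4.1, the best iterate of Algorithm 1 converges linearly.

**Example 2.** In Section 4.2, take the $\lambda_l$ to be the $(N+1)$st roots of unity with equal weights. Let $g(x)=x+Q^T(v-BQx)$, evaluated exactly. This mapping satisfies Assumption 1 of [21] with dimension-independent constants, since $g'$ is constant and $I-g'$ is orthogonal.

For $\deg p\le N$, the sum in (4.3) is the sum of the squared coefficients of $p$, which is at least $|p(0)|^2=1$. The construction of $Q$ therefore forces $\|w_k\|\ge\|w_0\|$ for $k\le N$. This familiar stagnation shows that the assumptions on $g$ in [21] cannot by themselves give a dimension-independent rate.

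## 6. Conclusion

For mappings that contract after damping, we replaced the one-step, small-tolerance estimate of [21] by a global multi-step estimate for a safeguarded algorithm, valid for every relative tolerance $\tau\in(0,1)$. The resulting factor $\rho(\kappa,\tau)$ is explicit, and no deterministic method improves on it uniformly in the dimension. For other differentiable mappings, we obtained local convergence under a pseudospectral condition.

The safeguard uses the constants $\beta,\kappa,\tau$, and our guarantee of the exact factor $\rho$ allows cycles of unbounded length. Whether a method that does not know these constants can attain $\rho$ remains open.
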